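\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Equilibria without a Potential in a\\ Multimodal Mobility Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mobility game of Chremos and Malikopoulos, all travelers face the same road latencies, but the wait at a transport hub depends on the traveler's mode. We ask on which networks such a game is sure to have a pure-strategy Nash equilibrium. We answer this when there is one origin-destination pair, every route crosses exactly one hub, and travelers have equal congestion weights and identical wallets. An equilibrium exists for all road directions, latencies, service rates, and hub budgets if and only if there are at most four hubs or no cycle of the undirected network contains more than two hubs. Under the cycle condition, which allows an arbitrary road network to feed the hubs, the equilibrium comes from a fixed point and need not be reachable by improving moves. With an unrestricted number of modes, finding an exact pure equilibrium on these networks is PPAD-complete without pricing and PPAD-hard with it, even if latencies are affine and routes have at most two links. If routes may have three links, deciding existence is NP-hard.
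\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

\IEEEPARstart{A}{crowded} transport hub does not delay everyone equally. The same crowd may cost a rail passenger one minute and a taxi passenger twenty. The mobility game of Chremos and Malikopoulos \cite{CM} models this in a simple way. A traveler of mode $h$ who stops at a hub $v$ used by $n$ travelers waits $n/\sigma(v,h)$, where $\sigma(v,h)$ is a service rate. The traveler also incurs road latencies, which are the same for all modes, and receives a transfer from a quadratic pricing mechanism.

This game combines two classical models. On the roads it is a congestion game in the sense of Rosenthal \cite{Rosenthal}. At the hubs it is a game with player-specific costs in the sense of Milchtaich \cite{Mil96}. Each model has a pure-strategy Nash equilibrium (NE), but the two proofs are unrelated, and neither covers the combination. Existence is asserted in \cite[Theorem~1]{CM} by a potential argument. Such an argument works when $\sigma$ does not depend on $h$. We will see that otherwise a NE can fail to exist.

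We therefore ask: \emph{Where can the hubs be placed so that an equilibrium exists whatever the service rates of the modes are, and can that equilibrium then be found?}

\subsection{Literature Review}

Congestion games with common costs have a potential \cite{Rosenthal}, and they keep one when player-specific constants are added \cite{MMMT}. The charging game of Etesami et al.\ \cite{Etesami}, a close predecessor of \cite{CM}, has a single service rate per station and is also a potential game. With player-specific cost functions, a NE exists on parallel links, can be computed in polynomial time, and can be reached from every profile by improving moves \cite{Mil96}. Existence extends to matroids \cite{ARV}, polymatroids \cite{HKP}, and matroid games with more general costs \cite{Takazawa}. The routes of a road network seldom form a matroid. On general networks, player-specific linear latencies can rule out a NE \cite{GMT}, and deciding existence for player-specific costs is NP-complete \cite{AS}. The closest question to ours is that of Milchtaich \cite{Mil06}, who asked which networks guarantee a NE when \emph{all} links have player-specific costs. Here only one link of each route does. The answer then depends on the position of the hubs, and the road network itself can be arbitrary.

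With common costs, computing a pure NE is polynomial for one origin-destination pair and PLS-complete for several \cite{FPT}. Computing a mixed equilibrium of a network congestion game is CLS-complete \cite{APY}. PPAD-completeness is known for splittable flows with player-specific costs \cite{KW}, where strategies are continuous. We know of no earlier class of finite congestion games in which an exact pure NE always exists and is PPAD-hard to find.

Our existence proof finds a fractional fixed point and rounds it. This plan comes from the theory of markets with indivisible goods \cite{Gale,DKM}; see \cite{LQT} for the complexity of Gale's market. We also use M-convexity \cite{Murota}, which was applied to congestion games with common costs in \cite{FGHPZ}. Our PPAD reduction starts from the Pure-Circuit problem \cite{DFHM}.

\subsection{Contribution of this Paper}

We work in the model of Section~\ref{sec:model}: one origin-destination pair, exactly one hub on each route, equal congestion weights, and identical wallets. Our results are as follows:
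\begin{enumerate}
\item we characterize the networks that guarantee a NE as those with at most four hubs or with no cycle through more than two hubs (Theorems~\ref{thm:exist} and~\ref{thm:converse});
\item we prove that, under the cycle condition and with an unrestricted number of modes, finding a NE is PPAD-complete without pricing and PPAD-hard with it (Theorem~\ref{thm:ppad});
\item we prove that, without the cycle condition and again with an unrestricted number of modes, deciding existence is NP-hard (Theorem~\ref{thm:np}); and
\item we give a game that has a NE, and a profile from which no sequence of improving moves reaches one (Theorem~\ref{thm:dyn}).
\end{enumerate}

\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the game, and Section~\ref{sec:analysis} states and discusses the results. Section~\ref{sec:examples} works out two small games with no NE. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

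\section{MODELING FRAMEWORK}
\label{sec:model}

We first describe the infrastructure, and then the games that can be played on it.

\begin{definition}
A \emph{layout} is a finite undirected multigraph $\mathcal G=(\mathcal N,\mathcal L)$ whose nodes are partitioned into two connected \emph{districts}. One contains the origin $o$ and the other contains the destination $d$. The links within a district are \emph{roads} and form the set $\mathcal E$. The links between the districts are \emph{hubs} and form the nonempty set $\mathcal V$.
\end{definition}

A game directs every hub from the origin district to the destination district. It directs the roads in any way that leaves a path from $o$ to $d$. A two-way street is a pair of parallel roads. A \emph{route} is a simple directed path from $o$ to $d$, so it contains exactly one hub.

There is a set $\mathcal I$ of $I$ travelers, and traveler $i$ has a mode $h_i\in\mathcal H$. The traveler chooses a route $\rho_i$, whose hub we denote by $v_i$, and a payment $\pi_i\in[0,\bar\theta]$. The \emph{load} $n_e$ is the number of travelers on link $e$, and $\mathcal S_v$ is the set of travelers at hub $v$.

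\begin{definition}
Every link has a positive nondecreasing latency $c_e$ on $\{1,\dots,I\}$, and every hub has service rates $\sigma(v,h)>0$. The \emph{time cost} of traveler $i$ is
\begin{equation}
T_i=\sum_{e\in\rho_i}c_e(n_e)+\frac{n_{v_i}}{\sigma(v_i,h_i)}.
\end{equation}
\end{definition}

\begin{definition}
Every hub has a budget $b(v)\in\mathbb R$. Following \cite{CM}, traveler $i$ receives
\begin{equation}
\tau_i=\Big(b(v_i)-\!\!\sum_{k\in\mathcal S_{v_i}\setminus\{i\}}\!\!\pi_k\Big)^2-\Big(b(v_i)-\sum_{k\in\mathcal S_{v_i}}\pi_k\Big)^2
\end{equation}
and bears the wallet cost $g(\pi_i)=\bar\theta/(\theta+\eta\pi_i)$. The parameters $\bar\theta,\theta,\eta>0$ are the same for all travelers. The \emph{money cost} is $M_i=g(\pi_i)-\tau_i$.
\end{definition}

\begin{definition}
A \emph{mobility game} on $\mathcal G$ has utilities $u_i=-T_i-M_i$. In an \emph{unpriced} game there are no payments and $u_i=-T_i$. A NE is a profile of pure actions at which no traveler can raise their utility by deviating alone.
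\end{definition}

\begin{remark}\label{rem:reading}
To recover the notation of \cite{CM}, place a node in the middle of each hub link, and give all other nodes rates so low that nobody stops there. We read that model as follows. The stop lies on the chosen route, as in \cite[Definition~5]{CM}. Each traveler adds one unit of traffic to each road used. The coefficients of the latencies may depend on the link. A traveler who may choose among several modes is also covered, by taking the largest of their rates at each hub.
\end{remark}

\begin{definition}
A layout is \emph{uncrossed} if no simple cycle of the undirected graph $\mathcal G$ contains more than two hubs. Otherwise it is \emph{crossed}.
\end{definition}

Every cycle contains an even number of hubs, so a crossed layout has a cycle with at least four. For an example of an uncrossed layout, take any road network, and connect any of its nodes to the city center $d$ by park-and-ride lines. The destination district is then $\{d\}$, which a simple cycle visits at most once.

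\section{ANALYSIS AND PROPERTIES}
\label{sec:analysis}

\subsection{Existence of a Nash Equilibrium}

\begin{theorem}\label{thm:exist}
If $\mathcal G$ is uncrossed or has at most four hubs, then every mobility game on $\mathcal G$, priced or unpriced, has a NE.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

The idea is the following. A traveler evaluates a link on their own route at load $n_e$, and any other link at load $n_e+1$. Hence a profile is a NE if all its routes are shortest at some fictitious loads $t_e\in[n_e,n_e+1]$. Brouwer's theorem gives such loads for a fractional flow. To round this flow we must keep three objects consistent at the hubs: the flow into them, the flow out of them, and the assignment of travelers to them. On an uncrossed layout the two flows together define a single matroid, and Rado's theorem applies. With four hubs the rounding can fail, but only in one configuration, which we treat separately.

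No other layout gives the same guarantee.

\begin{theorem}\label{thm:converse}
Let $\mathcal G$ be crossed and have at least five hubs. For any wallet parameters and budgets, there is a mobility game on $\mathcal G$ with three travelers and strictly increasing affine latencies that has no NE. Its unpriced version has no NE either.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

Under the reading in Remark~\ref{rem:reading}, the existence statement of \cite[Theorem~1]{CM} therefore needs an additional hypothesis.

\begin{remark}\label{rem:families}
Appendix~\ref{app:converse} shows that any crossed layout splits into four connected and pairwise adjacent parts, two in each district. So a layout is uncrossed if it has no $K_4$ minor, or if each hub is incident to $o$ or $d$. It also follows that a crossed layout has a cycle with exactly four hubs. The condition can thus be tested in polynomial time: for each ordered quadruple of hubs, solve a two-disjoint-paths problem \cite{Shiloach} in each district.
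\end{remark}

\subsection{Complexity Analysis}

An instance lists the travelers, the directed network, and the rational numbers $c_e(1),\dots,c_e(I)$ and $\sigma(v,h)$. A priced instance also lists rational budgets and wallet parameters. The number of modes is not bounded.

\begin{theorem}\label{thm:ppad}
Finding a NE of an unpriced mobility game on an uncrossed layout is PPAD-complete. It is PPAD-hard even if the latencies are affine, the origin district is a star centered at $o$, and the destination district is $\{d\}$. Under the same restrictions, finding the routes of a NE of a priced game is PPAD-hard.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ppad}.
\end{proof}

The problem is polynomial if we remove either the roads \cite{Mil96} or the dependence on modes \cite{FPT}. With both present, it is not in PLS unless PPAD $\subseteq$ PLS. Barring that inclusion, no proof of Theorem~\ref{thm:exist} can proceed by local search on an efficiently computable potential, even if the search moves many travelers at a time.

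The source of the hardness is amplification. On parallel links, one arriving traveler displaces at most one other. When two hubs share an access road, a small change of load at the first can make one mode replace another entirely at the second.

\begin{theorem}\label{thm:np}
On general layouts, deciding whether a mobility game, priced or unpriced, has a NE is NP-hard. This holds even if the latencies are affine and every route has at most three links.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:np}.
\end{proof}

With Remark~\ref{rem:families}, this classifies unpriced games by the length of their longest route. For one link, a NE exists and is easy to find \cite{Mil96}. For two links, a NE exists and finding it is PPAD-complete. For three links, existence is NP-hard to decide.

\subsection{Repeated Play}

In a finite potential game, every sequence of improving moves terminates. In the games of \cite{Mil96}, some such sequence leads from each profile to a NE. Here even the weaker property fails. In particular, the convergence asserted in \cite[Corollary~1]{CM} does not follow from existence.

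\begin{theorem}\label{thm:dyn}
There is a mobility game with twelve travelers and affine latencies on an uncrossed layout, and a profile from which no sequence of improving unilateral deviations reaches a NE. The same holds for its unpriced version.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dyn}.
\end{proof}

\section{NUMERICAL EXAMPLES}
\label{sec:examples}

Both examples are exact calculations. We call $1/\sigma(v,h_i)$ the \emph{slope} of traveler $i$ at hub $v$.

\subsection{A Crossed Layout with Five Hubs}
\label{sec:five}

The districts are $\{o,w\}$ and $\{w',d\}$. Road $e=ow$ has latency $8n$, and road $f=w'd$ has latency $4n$. The hubs are
\[
v_{11}=ww',\quad v_{10}=wd,\quad v_{01}=ow',
\]
and two links $v_{00},v'_{00}$ from $o$ to $d$. The subscripts record whether the route uses $e$ and $f$. Hub $v_{00}$ has constant latency $5$, and the other hubs have latency $0$. Each traveler has two options:
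\begin{itemize}
\item traveler 1 uses $v_{10}$ (slope $8$) or $v_{00}$ (slope $10$);
\item traveler 2 uses $v_{11}$ (slope $1$) or $v'_{00}$ (slope $19$);
\item traveler 3 uses $v_{01}$ (slope $1$) or $v_{00}$ (slope $1$).
\end{itemize}
Table~\ref{tab:five} shows that no traveler is ever indifferent and that no profile is a NE. Lemma~\ref{lem:skeleton} will remove the zero latencies and the restriction to two options, and will add the pricing mechanism.

\begin{table}[ht]
\caption{Time costs and an improving move at each profile.}
\label{tab:five}
\centering
\begin{tabular}{ccc|ccc|cc}
$v_1$&$v_2$&$v_3$&$T_1$&$T_2$&$T_3$&mover&new cost\\ \midrule
$v_{10}$&$v_{11}$&$v_{01}$&24&25&9&2&19\\
$v_{10}$&$v_{11}$&$v_{00}$&24&21&6&2&19\\
$v_{10}$&$v'_{00}$&$v_{01}$&16&19&5&1&15\\
$v_{10}$&$v'_{00}$&$v_{00}$&16&19&6&3&5\\
$v_{00}$&$v_{11}$&$v_{01}$&15&17&9&3&7\\
$v_{00}$&$v_{11}$&$v_{00}$&25&13&7&1&24\\
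$v_{00}$&$v'_{00}$&$v_{01}$&15&19&5&2&17\\
$v_{00}$&$v'_{00}$&$v_{00}$&25&19&7&2&13\\ \midrule
\end{tabular}
\end{table}

\subsection{Unequal Wallets}
\label{sec:wallets}

The assumption of identical wallets cannot be dropped from Theorem~\ref{thm:exist}. Take three parallel hubs $A,B,C$, each with budget $14$, and three travelers with payment caps $(\bar\theta_1,\bar\theta_2,\bar\theta_3)=(1,2,11)$. The payments at a hub never exceed its budget. So $M_i$ is strictly decreasing in $\pi_i$, and every best response pays the cap. Set $1/\sigma(v,h_i)=2\bar\theta_i s_{iv}$ and ignore latencies for the moment. Up to a positive factor and an additive constant, the cost of traveler $i$ at hub $v$ is
\[
s_{iv}n_v+\sum_{k\in\mathcal S_v\setminus\{i\}}\bar\theta_k .
\]
Let $s_1=(1,5,100)$, $s_2=(6,12,100)$, and $s_3=(1,100,3.5)$. The options with entry $100$ are strictly dominated.

If traveler 1 is at $A$, then traveler 2 chooses $B$ ($12<13$), and so traveler 3 chooses $A$ ($3<3.5$). Traveler 1 then prefers $B$ ($12<13$). If traveler 1 is at $B$, then traveler 2 chooses $A$ ($23<25$), and so traveler 3 chooses $C$ ($3.5<4$). Traveler 1 then prefers $A$ ($4<5$). Hence there is no NE. All inequalities are strict, so this remains true for small positive latencies.

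\section{CONCLUDING REMARKS}
\label{sec:conclusion}

We determined which layouts guarantee a NE when hub service rates depend on the mode, for travelers with equal congestion weights and identical wallets. Such layouts can contain any road network. Their equilibria, however, can be PPAD-hard to compute and out of reach of improving moves.

\subsection{Implementation}

A planner can test the condition of Theorem~\ref{thm:exist} from the map alone, before demand, rates, or budgets are known. By Theorem~\ref{thm:dyn}, it may not be enough to publish the loads and let travelers react. A platform can instead recommend a whole profile. On an uncrossed layout it obtains one by solving the fixed-point problem \eqref{eq:map} and then one matroid intersection problem. Only the first step is hard.

\subsection{Limitations and Future Work}

We have not treated routes that pass several usable hubs, several origin-destination pairs, mode-dependent congestion weights, or prospect-theoretic travelers. The hardness proofs use many modes, and we do not know the complexity for a fixed number of them. The game in Theorem~\ref{thm:converse} has three modes. We leave open whether two modes guarantee a NE on every layout.

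\appendices

\section{Elimination of the Payments}

For a vector $\pi$ of $n\ge0$ payments, let
\[
\Pi_v(\pi)=\Big(b(v)-\sum_k\pi_k\Big)^2+\sum_k g(\pi_k).
\]
Let $P_v(n)$ be the minimum of $\Pi_v$ over $[0,\bar\theta]^n$, and put $\mu_v(n)=P_v(n)-P_v(n-1)$. In the \emph{reduced game}, travelers choose only routes, and traveler $i$ has cost $T_i+\mu_{v_i}(n_{v_i})$.

\begin{lemma}\label{lem:pay}
Each $\mu_v$ is nondecreasing. A NE of the reduced game, together with payments that minimize $\Pi_v$ at every hub, is a NE of the mobility game.
\end{lemma}

\begin{proof}
Take minimizers for $n-1$ and $n+1$ travelers, and let $\bar\pi$ be the mean of their $2n$ entries. Then $n\bar\pi$ is the mean of the two totals. By convexity of the square and of $g$,
\[
2P_v(n)\le2\Pi_v(\bar\pi,\dots,\bar\pi)\le P_v(n-1)+P_v(n+1).
\]
This proves the first claim. For a traveler $i$ at hub $v$,
\begin{equation}\label{eq:marginal}
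M_i=\Pi_v\big((\pi_k)_{k\in\mathcal S_v}\big)-\Pi_v\big((\pi_k)_{k\in\mathcal S_v\setminus\{i\}}\big).
\end{equation}
Suppose that the payments are minimizers. By \eqref{eq:marginal}, a deviation that keeps the hub cannot lower $M_i$. Also $M_i\le\mu_v(n_v)$, whereas after a move to another hub $u$, with any payment, the money cost is at least $\mu_u(n_u+1)$. So no deviation gains more than the same change of route gains in the reduced game.
\end{proof}

From now on, write the cost in the reduced game as $\sum_{e\in\rho_i}c_{ie}(n_e)$. Here $c_{ie}=c_e$ on roads, and
\[
c_{iv}(n)=c_v(n)+n/\sigma(v,h_i)+\mu_v(n)
\]
on hubs. An unpriced game is the case $\mu_v=0$. After adding a common constant at all hubs, every $c_{ie}$ is positive and nondecreasing. Extend it to $[0,I+1]$ by linear interpolation, keeping it constant on $[0,1]$ and on $[I,I+1]$. Finally, delete the nodes that cannot be reached from $o$ or cannot reach $d$. This changes no route and creates no cycle.

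\section{A Fractional Fixed Point}

\begin{lemma}\label{lem:fix}
On any layout there are $t\in[0,I+1]^{\mathcal L}$ and unit $o$--$d$ flows $z^i$, $i\in\mathcal I$, with the following properties. Each $z^i$ is a convex combination of routes that are shortest for the lengths $\ell^i_e=c_{ie}(t_e)$. The total flow $y=\sum_i z^i$ satisfies
\begin{equation}\label{eq:stair}
\lceil y_e\rceil\le t_e\le\lfloor y_e\rfloor+1\qquad(e\in\mathcal L).
\end{equation}
For rational costs, finding such $t$ and $z^i$ is in PPAD.
\end{lemma}

\begin{proof}
Let $N$ be the node-link incidence matrix, signed so that unit flows satisfy $Nz=\beta$, where $\beta=\one_d-\one_o$. Let $L=1+\max_i\sum_e c_{ie}(I)$. Write $[\cdot]_a^b$ for coordinatewise truncation to $[a,b]$. Consider variables $z^i\in[0,1]^{\mathcal L}$, $p^i\in[-L,L]^{\mathcal N}$, and $t\in[0,I+1]^{\mathcal L}$, and the map
\begin{equation}\label{eq:map}
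\begin{aligned}
z^i&\mapsto[z^i-\ell^i+N^\top p^i]_0^1,\\
p^i&\mapsto[p^i+\beta-Nz^i]_{-L}^{L},\\
t_e&\mapsto\textstyle\sum_{k=0}^{I}[t_e+y_e-2k]_0^1 .
\end{aligned}
\end{equation}
It is a continuous map of a box into itself, so it has a fixed point. It is computed by a circuit of polynomial size whose gates are addition, subtraction, maximum, minimum, and multiplication by constants. For such circuits with rational constants, computing an exact rational fixed point is in PPAD \cite{EY}.

Take a fixed point and drop the index $i$. The first line of \eqref{eq:map} says that $z$ minimizes $\ell\cdot z'+p\cdot(\beta-Nz')$ over the unit cube. The second line gives $p\cdot(\beta-Nz)=L\|\beta-Nz\|_1$. Let $D$ be the vector of $\ell$-distances from $o$. Comparing $z$ with a shortest route yields
\[
\ell\cdot z+L\|\beta-Nz\|_1\le D_d .
\]
On the other hand, $\ell\ge N^\top D$ gives
\[
\ell\cdot z\ge D\cdot Nz\ge D_d-\|D\|_\infty\|\beta-Nz\|_1 .
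\]
Since $\|D\|_\infty<L$, we get $Nz=\beta$ and $\ell\cdot z=D_d$. The lengths are positive, so $z$ decomposes into shortest routes and no cycles.

It remains to prove \eqref{eq:stair}. We have $t_e+y_e\in[0,2I+1]$. If $t_e+y_e\in[2k,2k+1]$ for an integer $k$, then the third line reads $t_e=t_e+y_e-k$. Thus $y_e=k$ and $t_e\in[k,k+1]$. If $t_e+y_e\in[2k+1,2k+2]$, then $t_e=k+1$ and $y_e\in[k,k+1]$. Both cases give \eqref{eq:stair}.
\end{proof}

\section{Proof of Theorem \ref{thm:exist}}
\label{app:exist}

By Lemma~\ref{lem:pay}, it suffices to treat the reduced game. Take $t$, $z^i$, and $y$ from Lemma~\ref{lem:fix}. Let $\mathcal X$ be the set of integral $o$--$d$ flows $x$ of value $I$ with $\lfloor y\rfloor\le x\le\lceil y\rceil$. Flow polytopes are integral, so $y\in\operatorname{conv}\mathcal X$. By \eqref{eq:stair},
\begin{equation}\label{eq:sandwich}
c_{ie}(n)\le\ell^i_e\le c_{ie}(n+1)\quad\text{for }n\in\{\lfloor y_e\rfloor,\lceil y_e\rceil\}.
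\end{equation}

On a road, $\ell^i_e=\ell_e$ does not depend on $i$. For these common lengths, let $\delta^o_v$ be the distance from $o$ to the tail of hub $v$, and let $\delta^d_v$ be the distance from its head to $d$. A road with $y_e>0$ lies on a shortest route of some traveler. Its length therefore equals the increase in distance from $o$, or the decrease in distance to $d$, according to its district. Hence the support of $y$ has no directed cycle, and every route through $v$ within it has road length $\delta^o_v+\delta^d_v$. Such a route is shortest for \emph{every} traveler $i$ with $z^i_v>0$.

\subsection{Uncrossed Layouts}

Make $I$ copies of each hub. Call a set of copies a \emph{base} if, for some $x\in\mathcal X$, it has exactly $x_v$ copies of each hub $v$. Every base has $I$ elements. We claim that these are the bases of a matroid.

Let $B,B'$ be bases with flows $x,x'$, and consider a copy of $v$ in $B\setminus B'$. If $B'\setminus B$ also has a copy of $v$, exchange the two copies. Otherwise $x'_v<x_v$. Decompose the circulation $x'-x$ into unit flows around simple cycles of $\mathcal G$, each agreeing in sign with $x'-x$. One of them, $\gamma$, has $\gamma_v=-1$. As $\mathcal G$ is uncrossed, this cycle has exactly one other hub $u$, and $\gamma_u=1$. The flow $x+\gamma$ lies coordinatewise between $x$ and $x'$, so it is in $\mathcal X$. Since $x'_u>x_u$, there is a copy of $u$ in $B'\setminus B$. Exchanging it for the given copy of $v$ produces a base. This proves the claim.

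Rado's theorem states that subsets $A_1,\dots,A_I$ of a matroid have an independent system of distinct representatives if and only if $\bigcup_{i\in S}A_i$ has rank at least $|S|$ for every $S$ \cite{Schrijver}. Let $A_i$ consist of all copies of the hubs $v$ with $z^i_v>0$. Given $S\subseteq\mathcal I$, let $W$ be the set of hubs that occur in $\bigcup_{i\in S}A_i$. The rank of this union is
\[
\max_{x\in\mathcal X}\sum_{v\in W}x_v\ \ge\ \sum_{v\in W}y_v\ \ge\ |S|.
\]
So there are $x\in\mathcal X$ and hubs $v_i$ with $z^i_{v_i}>0$ such that exactly $x_v$ travelers are assigned to each $v$. Decompose $x$ into $I$ routes, and give each traveler $i$ one of the routes through $v_i$. This route $\rho$ is shortest for $\ell^i$. For any other route $\rho'$, \eqref{eq:sandwich} gives
\begin{align*}
\sum_{e\in\rho\setminus\rho'}c_{ie}(x_e)&\le\sum_{e\in\rho\setminus\rho'}\ell^i_e\\
&\le\sum_{e\in\rho'\setminus\rho}\ell^i_e\le\sum_{e\in\rho'\setminus\rho}c_{ie}(x_e+1).
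\end{align*}
Thus the profile is a NE.

\subsection{Layouts with Four Hubs}

With fewer than four hubs the previous argument applies, so assume there are exactly four. Put $\phi_e(n)=\sum_{k=1}^n c_e(k)$. The function
\[
\Psi=\sum_{e\in\mathcal E}\phi_e(n_e)+\sum_{i\in\mathcal I}\ell^i_{v_i}
\]
is an exact potential for the game in which hub costs are frozen at the constants $\ell^i_v$. Let $\bar y=(y_v)_{v\in\mathcal V}$. Let $Q$ be the set of integer vectors $q$ with sum $I$ and $\lfloor\bar y\rfloor\le q\le\lceil\bar y\rceil$. By \eqref{eq:sandwich}, a minimizer of $\Psi$ whose hub loads lie in $Q$ is a NE of the reduced game. We show that there is such a minimizer.

\emph{Step 1: Three M-convex functions.} For an integer vector $q\ge0$ with sum $I$, let
\[
F_1(q)=\min_x\sum_e\phi_e(x_e)-\sum_v\delta^o_vq_v .
\]
The minimum is over integral flows $0\le x\le I$ in the origin district that carry $q_v$ units from $o$ to the tail of each $v$. Define $F_2$ in the same way for the destination district, using $\delta^d$. Let $F_3(q)$ be the minimum of $\sum_i(\ell^i_{v_i}+\delta^o_{v_i}+\delta^d_{v_i})$ over assignments with hub loads $q$. Set $F_k=+\infty$ at all other integer vectors. Optimal flows have no cycles, so $F=F_1+F_2+F_3$ is the least value of $\Psi$ among profiles with hub loads $q$. We must show that $F$ has a minimizer in $Q$.

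Up to a linear term, each $F_k$ is the value of an integral flow problem with convex link costs, as a function of the demands at its terminals. Such functions are M-convex, and adding a linear term preserves this property \cite[Chs.~2, 6, 9]{Murota}. We use two facts about an M-convex function $G$ \cite[Ch.~6]{Murota}.
\begin{enumerate}
\item[(M1)] If $G(q),G(q')<\infty$ and $q_u>q'_u$, then there is $v$ with $q_v<q'_v$ such that $G(q)+G(q')\ge G(q-\one_u+\one_v)+G(q'+\one_u-\one_v)$.
\item[(M2)] If $G(q)<\infty$ and $G(q)\le G(q-\one_u+\one_v)$ for all $u,v$, then $q$ is a global minimizer.
\end{enumerate}

\emph{Step 2: Their minimizers.} Let $Q_k$ be the set of global minimizers of $F_k$ that lie in $Q$. We claim that $\bar y\in\operatorname{conv}Q_k$ for each $k$.

Every flow in the definition of $F_1(q)$ has $\sum_e\ell_ex_e\ge\sum_v\delta^o_vq_v$. Therefore
\[
F_1(q)\ge\sum_e\min_{0\le n\le I}\big(\phi_e(n)-\ell_en\big).
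\]
Equality holds at the hub loads of any $x\in\mathcal X$, by \eqref{eq:sandwich} and because $x$ uses only shortest paths. Since $y\in\operatorname{conv}\mathcal X$, the claim holds for $F_1$, and likewise for $F_2$. Transportation polytopes are integral, so $(z^i_v)$ is a convex combination of assignments with hub loads in $Q$ and with $z^i_{v_i}>0$ for all $i$. Such an assignment minimizes every summand in the definition of $F_3$. This proves the claim for $F_3$.

Subtract constants so that $\min F_k=0$. If $Q_1\cap Q_2\cap Q_3$ is nonempty, we are done. Assume that it is empty.

\emph{Step 3: The remaining configuration.} The points of $Q$ are affinely dependent. Otherwise $\bar y$ would have a unique representation as a convex combination of them, and its support would lie in every $Q_k$. Now $Q-\lfloor\bar y\rfloor$ consists of the indicator vectors of all subsets, of one fixed size, of the fractional coordinates of $\bar y$. With at most four coordinates, these vectors are affinely dependent only for the two-element subsets of a four-element set. After translating by $\lfloor\bar y\rfloor$, we thus have $\bar y\in(0,1)^4$ and $Q=\{\one_W:|W|=2\}$. Number the hubs $1,2,3,4$, and write $q(W)=\sum_{v\in W}q_v$.

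Any two pairs missing from $Q_k$ are disjoint. Indeed, suppose that $\{1,2\}$ and $\{1,3\}$ are missing. Then $\bar y_1>0$ forces $\{1,4\}$ to be present, and $\bar y_4<1$ forces $\{2,3\}$ to be present. Applying (M1) to these two points with $u=4$ shows that $\{1,2\}$ or $\{1,3\}$ is present, a contradiction. Each of the six pairs is missing from some $Q_k$. Hence $Q_k$ misses exactly two complementary pairs $W_k,W_k^c$, and the three partitions $\{W_k,W_k^c\}$ are distinct.

\emph{Step 4: A lower bound.} We claim that, for $W\in\{W_k,W_k^c\}$ and all $q$,
\begin{equation}\label{eq:pole}
F_k(q)\ge F_k(\one_W)\,\big(q(W)-1\big).
\end{equation}
Say $W=\{1,2\}$. Put $q^0=\one_{\{1,3\}}$ and $\Delta(u,v)=F_k(q^0-\one_u+\one_v)\ge0$. Note that $\Delta(u,u)=0$. We have
\[
\Delta(u,w)\le\Delta(u,v)+\Delta(v,w).
\]
For distinct $u,v,w$ and a finite right side, this is (M1) applied to $q^0-\one_u+\one_v$ and $q^0-\one_v+\one_w$ at coordinate $v$. The other cases are trivial. Also $\Delta(3,4)=\Delta(1,2)=0$. So for $u\in\{3,4\}$ and $v\in\{1,2\}$,
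\begin{align*}
F_k(\one_W)=\Delta(3,2)&\le\Delta(3,u)+\Delta(u,v)+\Delta(v,2)\\
&=\Delta(u,v).
\end{align*}
These are the only exchanges that increase $q(W)$. By (M2), $q^0$ minimizes $F_k(q)-F_k(\one_W)q(W)$, which is \eqref{eq:pole}.

Finally, let $q$ be any integer vector with sum $2$. The three equations $q(W_k)=1$ would force every coordinate to be $1/2$. So $q(W)\ge2$ for some $k$ and some $W\in\{W_k,W_k^c\}$. The other two functions vanish at $\one_W$, and \eqref{eq:pole} gives
\[
F(q)\ge F_k(q)\ge F_k(\one_W)=F(\one_W).
\]
Hence $F$ has a minimizer in $Q$. \hfill$\square$

\section{Games with Two Options per Traveler}

A \emph{skeleton} consists of a layout, a spanning tree of each district, and the following data. Every tree road and every hub has an affine latency with nonnegative integer coefficients. Every traveler has two designated hubs, each with a nonnegative integer slope, and chooses between the two tree routes through them. We require that no traveler is indifferent at any profile. In the constructions below, latencies and designated slopes that we do not mention are zero.

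\begin{lemma}\label{lem:skeleton}
Given a skeleton, wallet parameters, and budgets, there is a mobility game on the same layout, with the same travelers and strictly increasing affine latencies, such that:
\begin{enumerate}
\item the route profiles of its NE are exactly the NE of the skeleton; and
\item at a profile of designated routes, every improving deviation that changes a route is an improving move of the skeleton.
\end{enumerate}
The same holds for its unpriced version. For rational data, the game can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Direct the trees away from $o$ and toward $d$, and direct the other roads arbitrarily. Give each traveler a separate mode. Let $U$ bound the cost of every designated route when all loads equal $I$. Give the other roads latency $(U+1)n$, and give each traveler slope $U+1$ at their undesignated hubs. With $\varepsilon=1/(4I(|\mathcal L|+1))$, add $\varepsilon n$ to every latency and $\varepsilon$ to every slope. This adds at most $1/4$ to the cost of a route.

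An undesignated route is now always slower than both designated routes by at least $3/4$. If the other travelers use designated routes, then a traveler's two designated routes are ordered as in the skeleton and differ by at least $3/4$. At every profile,
\[
|M_i|\le R:=\bar\theta/\theta+\big(\max_v|b(v)|+I\bar\theta\big)^2 .
\]
Multiply all latencies and slopes by $4R$. The gaps become at least $3R$, so money costs cannot reverse them. This proves the second claim, and shows that the routes of a NE form a NE of the skeleton. Conversely, a NE of the skeleton becomes a NE of the game when the payments minimize $\Pi_v$ at each hub, by \eqref{eq:marginal}.
\end{proof}

\section{Proof of Theorem \ref{thm:converse}}
\label{app:converse}

Take a cycle with $2k\ge4$ hubs. Removing its hubs leaves $k$ node-disjoint paths in each district, some of which may be single nodes. Extend these paths to a spanning tree of each district.

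Some road $e$ of the origin tree separates one of the paths, $P$, from the other $k-1$. To find it, contract the paths and take a leaf of the smallest subtree that contains them all. Let $u,v$ be the hubs of the cycle at the ends of $P$. Since $k\ge2$, they lead to different paths in the destination district. Let $u',v'$ be the respective hubs at the other ends of those two paths, and let $f$ be a road of the destination tree that separates the two paths. Then $e$ separates $\{u,v\}$ from $\{u',v'\}$, and $f$ separates $\{u,u'\}$ from $\{v,v'\}$. So each side of $e$ is joined by a hub to each side of $f$. These four sides are the parts mentioned in Remark~\ref{rem:families}.

A fifth hub joins the same two sides as one of these four hubs. Label those two sides $0$ and the opposite sides $1$. Name the five hubs $v_{11},v_{10},v_{01},v_{00},v'_{00}$ by their sides, and use the travelers, slopes, and latencies of Section~\ref{sec:five}. If $o$ and $d$ both lie on sides labeled $0$, this skeleton is the game of Table~\ref{tab:five}.

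Suppose that $o$ lies on side $1$ of $e$, so that $e$ is used by the routes to side $0$. Add $32$ to the latencies of $v_{10}$ and $v_{11}$. Consider a traveler, and suppose that $j$ of the other two choose side $1$. Road $e$ and the new constant together cost this traveler $8(3-j)$ on side $0$, and
\[
32=8(3-j)+8(j+1)
\]
on side $1$. In Section~\ref{sec:five} the corresponding costs are $0$ and $8(j+1)$. The extra term $8(3-j)$ does not depend on the traveler's own choice, so all preferences are unchanged. If $d$ lies on side $1$ of $f$, add $16$ to the latencies of $v_{01}$ and $v_{11}$, with the same effect.

In every case we obtain a skeleton with no NE. Lemma~\ref{lem:skeleton} completes the proof. \hfill$\square$

\section{A Threshold Cell}
\label{app:cell}

The remaining skeletons are built from one component. For $K\in\{1,2,3\}$ and $\lambda\in\{0,1\}$, a \emph{$(K,\lambda)$-cell} has a new node $w$ and the following links:
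\begin{itemize}
\item a road $ow$ with latency $2n$;
\item an \emph{inner hub} $wd$;
\item an \emph{outer hub} $od$ with constant latency $2(K+\lambda)+1$;
\item two further hubs ending at $d$, the \emph{inner port} and the \emph{outer port}, each with constant latency $100K+50$.
\end{itemize}
A port starts at $o$ unless we \emph{wire} it to another cell, in which case it starts at the node $w$ of that cell. At most two ports are wired to a cell. Their total load $r$ is the \emph{input} of the cell.

A cell has three groups of $K$ travelers. The \emph{switchers} choose between the inner hub and the outer hub. The \emph{inner followers} choose between the inner hub, where their slope is $100$, and the inner port. The \emph{outer followers} choose between the outer hub, where their slope is $100$, and the outer port. We call the hub with slope $100$ the follower's \emph{home}. Let $m$ be the number of switchers at the inner hub.

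\begin{lemma}\label{lem:cell}
No traveler of a cell is ever indifferent. All of them are best responding if and only if the inner port has load $m$, the outer port has load $K-m$, and
\begin{equation}\label{eq:cell}
m>0\Rightarrow r\le\lambda,\qquad m<K\Rightarrow r\ge\lambda .
\end{equation}
\end{lemma}

\begin{proof}
A follower compares $100n$ at home with $100K+50$ at the port, where $n$ includes the follower. The other terms on either route total between $0$ and $24$, which is less than $50$. A switcher compares $2(n+r)$ with $2(K+\lambda)+1$, where $n$ is the load of the inner hub including the switcher. This gives two strict rules.
\begin{enumerate}
\item[(F)] A follower prefers home if and only if $n\le K$.
\item[(S)] A switcher prefers the inner hub if and only if $n+r\le K+\lambda$.
\end{enumerate}
If a home has load above $K$, then it holds a follower, who wants to leave. If it has load below $K$, then one of its followers is at the port and wants to return. So the followers are best responding exactly when both homes have load $K$. This means that the ports have loads $m$ and $K-m$. Rule (S) then gives \eqref{eq:cell}, with $n=K$ for a switcher at the inner hub and $n=K+1$ for a switcher at the outer hub.
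\end{proof}

\section{Proof of Theorem \ref{thm:ppad}}
\label{app:ppad}

\emph{Membership.} Compute $t$ and $z^i$ by Lemma~\ref{lem:fix}. Independence in the matroid of Appendix~\ref{app:exist} is a flow feasibility problem with lower and upper bounds. So matroid intersection \cite{Schrijver} finds the system of representatives in polynomial time. One more flow computation and a path decomposition give the NE.

\emph{Hardness.} An instance of Pure-Circuit has variables with values in $\{0,1,\bot\}$. Each variable is the output of exactly one gate, and there are two kinds of gates, each on three distinct variables.
\begin{itemize}
\item NOR has two inputs and one output. If both inputs are $0$, the output must be $1$. If some input is $1$, the output must be $0$.
\item PURIFY has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.
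\end{itemize}
Finding an assignment that satisfies all gates is PPAD-complete \cite[Theorem~2.1]{DFHM}. We may assume that each variable is an input of at most one gate. Indeed, a tree of PURIFY gates copies the values $0$ and $1$, and replacing an input $\bot$ by any other value only strengthens the requirements of a gate.

We use $(3,1)$-cells. By \eqref{eq:cell}, at a NE each of them satisfies
\begin{equation}\label{eq:not}
r=0\Rightarrow m=3,\qquad r\ge2\Rightarrow m=0 .
\end{equation}
Each variable is represented by a port. We read load $0$ as the value $0$, load $3$ as the value $1$, and any other load as $\bot$.

For a NOR gate, wire both inputs to one cell, and take its inner port as the output. By \eqref{eq:not}, the gate is satisfied.

For a PURIFY gate, use three cells $C_0,C_1,C_2$. Wire the input to $C_0$, the inner port of $C_0$ to $C_1$, and the outer port of $C_0$ to $C_2$. The outputs are the inner port of $C_1$ and the outer port of $C_2$, with loads $m_1$ and $3-m_2$. Input load $0$ gives $(m_0,m_1,m_2)=(3,0,3)$, so both outputs have load $0$. Input load $3$ gives $(0,3,0)$, so both have load $3$. For any input load, the inputs of $C_1$ and $C_2$ sum to $3$. One of them therefore differs from $1$, and by \eqref{eq:not} the corresponding output has load $0$ or $3$.

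Thus every NE of this skeleton solves the instance. The roads form a star centered at $o$, and all hubs end at $d$. Lemma~\ref{lem:skeleton} gives the required priced and unpriced games. \hfill$\square$

\section{Proof of Theorem \ref{thm:np}}
\label{app:np}

We reduce from 3SAT. For each variable, take a $(1,0)$-cell with no input. By \eqref{eq:cell}, both $m=0$ and $m=1$ are stable. Its two ports have loads $m$ and $1-m$, and they represent the two literals.

To duplicate a port with load $p\in\{0,1\}$, wire it to a $(1,1)$-cell with state $m$. Wire the inner port of that cell to a $(1,0)$-cell with state $m'$. For these two cells, \eqref{eq:cell} is equivalent to $m'\le1-m\le p$. Hence the outer port of the first cell and the inner port of the second have loads at most $p$, and both can equal $p$. By repeating this, we obtain one port for each occurrence of a literal.

For each clause, take a copy of the game in Section~\ref{sec:five}, sharing $o$ and $d$. Let the three ports of the clause start at the node $w$ of this copy. Its road $e$ has latency at most $40<50$, so the proof of Lemma~\ref{lem:cell} still applies. Each traveler on these ports adds $8$ to the costs of $v_{10}$ and $v_{11}$. This creates no ties: traveler 1 compares an even number with an odd one, and traveler 2 compares $19$ with a number congruent to $1$ modulo $4$.

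If the three ports are empty, then one of the three travelers of the copy can improve, by Table~\ref{tab:five}. Otherwise $(v_{00},v'_{00},v_{01})$ is stable, because its costs are $15,19,5$ and the alternatives cost at least $24,25,7$. So the skeleton has a NE if and only if the formula is satisfiable. Both districts are stars, centered at $o$ and $d$, so routes have at most three links. Lemma~\ref{lem:skeleton} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:dyn}}
\label{app:dyn}

Take three $(2,1)$-cells without their outer followers and outer ports. Wire the inner port of each cell to the next, cyclically. There are twelve travelers, and the destination district is $\{d\}$. Describe a cell by the pair $(m,s)$, where $s$ is the load of its port. Its inner hub has load $m+2-s$. By rules (F) and (S), the improving moves are as follows, whenever a traveler is available to make them:
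\begin{itemize}
\item $s$ moves one step toward $m$;
\item $m$ decreases by one if $r+m-s\ge2$;
\item $m$ increases by one if $r+m-s\le0$.
\end{itemize}
So a cell at $(2,2)$ cannot move while $r\le1$, and a cell at $(0,0)$ cannot move while $r\ge1$. With $r=2$, the only sequence of moves from $(2,2)$ is
\[
(2,2)\to(1,2)\to(1,1)\to(0,1)\to(0,0).
\]
With $r=0$, the only sequence of moves from $(0,0)$ is
\[
(0,0)\to(1,0)\to(1,1)\to(2,1)\to(2,2).
\]

Start the three cells at $(2,2),(0,0),(2,2)$. Only the first cell can move, and it follows the first sequence. The input of the second cell stays positive until that sequence ends. Then only the second cell can move, and it follows the second sequence. The input of the third cell stays at most $1$ until that sequence ends. The state is now $(0,0),(2,2),(2,2)$, which is a rotation of the initial state.

Hence every reachable profile admits an improving move, and none is a NE. Lemma~\ref{lem:skeleton} transfers this conclusion to a priced game and to its unpriced version. \hfill$\square$

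\end{document}
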